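# Who Teaches the AI? Interpretability and Learning from Persuaded Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how interpretability affects what an AI learns when it is retrained on the decisions of the experts it advises. We use the attention–comprehension model of Li, Li, Luo, and Zhang (2024), with a critical feature that is fixed across cases, a common base rate for all features, rational experts of bounded skill, and no ground truth. Under Bayesian training, an interpretable AI never fully learns the critical feature. An uninterpretable AI does so if and only if its attention skill is at most an explicit threshold. When training is slow and the AI initially comprehends no better than the best expert, uninterpretability improves long-run accuracy above a cutoff in AI attention, without career concerns. Beyond the learning threshold, more attention then makes the uninterpretable AI less useful. With two features and equally skilled experts, the ranking reverses if a heavily pre-trained AI treats decisions as true labels.

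## 1. Introduction

> *Both teachers and learners go to sleep at their post, as soon as there is no enemy in the field.*
> John Stuart Mill, 1859

> *Where all think alike, no one thinks very much.*
> Walter Lippmann, 1915

In many professions, the correct decision is expensive or impossible to verify. An AI for reading scans or screening applicants is therefore trained on what experts decided. After deployment, those experts decide with the AI's advice in front of them, and their decisions become its next training set. The AI learns from people whom it has just tried to persuade.

Li, Li, Luo, and Zhang (2024), henceforth LLLZ, provide a theory of such persuasion. A decision-maker (DM) and an AI can disagree because one of them overlooked a feature, an *attention difference*, or because they regard different features as critical, a *comprehension difference*. An interpretable AI lets the DM tell these apart, while an uninterpretable AI leaves her to guess. LLLZ take the AI's comprehension as given. We ask where it ends up when it is learned from the DMs, and how the answer depends on interpretability.

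We study a sequence of cases that share one critical dimension. All features are equally common, so the features alone do not reveal that dimension. Each case is handled by a new DM, who has imperfect comprehension and cares only about deciding correctly. The AI sees its own reading of the features and the DM's final decision.

Our main result concerns an AI that updates by Bayes' rule. If it is interpretable, its comprehension stalls short of perfection. If it is uninterpretable, it learns the critical dimension completely, provided that its attention skill does not exceed an explicit threshold.

The reason is attribution. Suppose that a DM sees a feature she considers decisive, and the AI recommends a negative decision. An interpretable AI shows her that it relies on another dimension. Once its comprehension is good enough, she defers, and her decision no longer reflects her own comprehension. An uninterpretable AI might simply have missed the feature. This possibility remains even when its comprehension is perfect, so she may keep overriding it. Her overrides supply the information from which it learns.

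The effect can outweigh the direct value of explanations. Suppose that training is slow and that the AI initially comprehends no better than the best DM. Then uninterpretability yields more accurate decisions in the long run whenever the AI's attention skill exceeds a cutoff. With two dimensions and equally skilled DMs, the cutoff is below one half. Moreover, long-run accuracy under an uninterpretable AI peaks at an interior level of attention. An AI that rarely misses anything is no longer overridden in informative ways.

The training method matters, however. A *naive* AI chooses the dimension that best predicts past decisions, and so counts its own persuasive successes as evidence. With two dimensions, equally skilled DMs, and heavy pre-training, a naive AI does better when it is interpretable. In this setting, the four persuasion thresholds of LLLZ become the ceilings for the four combinations of design and training method. Table 1 gives an example.

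**Table 1. Long-Run Outcomes**

| Training | Design | AI comprehension | Decision error |
|---|---|---|---|
| Naive | Uninterpretable | 0.733 | 9.4% |
| Naive | Interpretable | 0.796 | 8.2% |
| Bayesian | Interpretable | 0.804 | 8.0% |
| Bayesian | Uninterpretable | 0.967 | 5.2% |

*Note.* There are two dimensions and the base rate is 0.25. Both attention skills and the DMs' comprehension equal 0.8, and the AI's initial comprehension is 0.6. Entries are the slow-training and heavy-pre-training limits of Sections 3 and 4.

**Related literature.** The paper draws on three lines of work. First, it builds on LLLZ, whose signals, two designs, and averaging argument we adopt. They obtain accuracy gains from uninterpretability through career concerns or costly effort. Neither is present here. Other work studies reputational resistance to algorithms (Weitzner 2024), which features an algorithm should highlight (Guo and Spiess 2026), and how feature selection affects the human's learning (Noti et al. 2025). Our learner is the AI.

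Second, the paper concerns feedback between predictions and training data (Perdomo et al. 2020). Schmit and Riquelme (2018) show that estimators that ignore such feedback can be inconsistent. The closest work is Sühr, Samadi, and Farronato (2024), who show that retraining on assisted decisions can lead to suboptimal stable points. They take the map from model quality to label quality as a primitive, and mention explanations as something that may shift it. We derive the labels from optimal decisions and locate the stopping points. We also show that the sign of the effect of explanations depends on the training method.

Third, the stall of the interpretable AI follows the logic of herding with bounded beliefs (Banerjee 1992; Bikhchandani, Hirshleifer, and Welch 1992; Smith and Sørensen 2000). It is known that restricting information can help, for example by making some agents act alone (Sgroi 2002) or by designing what they are told (Kremer, Mansour, and Perry 2014; Che and Hörner 2018; Koh and Li 2026). Diverse preferences can also restore learning (Goeree, Palfrey, and Rogers 2006). In our model, preferences are identical, outcomes are never observed, and every DM is advised by the AI's best current model. We characterize exactly when an ordinary black box suffices for complete learning.

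## 2. Model

### 2.1. Cases and the Critical Dimension

There are $n\ge2$ dimensions. The critical dimension $C$ is drawn uniformly, once and for all. In each period $t=0,1,\dots$, a case arrives with features $X_t\in\{0,1\}^n$. Features are independent across dimensions and periods, independent of $C$, and positive with probability $\gamma\in(0,\frac12)$. The state of the case is $Z_t=X_t(C)$. For $n=2$, this is the environment of LLLZ with equal base rates ($\lambda=\gamma$ in their notation).

### 2.2. Signals and Decisions

Each case is assigned to a new DM. We omit $t$ when describing a single period.

The DM and the AI receive attention signals $X^{\mathsf{DM}},X^{\mathsf{AI}}\in\{0,1\}^n$. Neither signal contains false positives. Each positive feature is noticed by the DM with probability $\pi\in(0,1)$ and by the AI with probability $a\in(0,1)$.

The DM also receives a comprehension signal $C^{\mathsf{DM}}$. It equals $C$ with probability $q$ and is otherwise uniform on the remaining dimensions. She privately knows her skill $q$, which is drawn from a distribution $G$. The support of $G$ has minimum $\underline q$ and maximum $\bar q$. Skills and signal errors are drawn independently.

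The AI holds a view $C^{\mathsf{AI}}$ of the critical dimension and recommends $A=X^{\mathsf{AI}}(C^{\mathsf{AI}})$. The DM observes $(X^{\mathsf{AI}},C^{\mathsf{AI}})$ under the *interpretable* design $R=I$, and only $A$ under the *uninterpretable* design $R=U$. She chooses $F=1$ if her posterior probability of $Z=1$ is at least $\frac12$, and $F=0$ otherwise.

### 2.3. Training

Independently in each period, the *record* $(X_t^{\mathsf{AI}},F_t)$ enters the training set with probability $\eta\in(0,1]$. The state is never revealed.

Under *Bayesian training*, the AI starts with a comprehension signal of accuracy $p_0\in(\frac1n,1)$. Its history $H_t$ consists of this signal, its own views, and the records stored before period $t$. It forms the posterior $\mu_t(i)=\Pr(C=i\mid H_t)$, taking the DMs' behavior into account. Its view $C_t^{\mathsf{AI}}$ is a mode of $\mu_t$, with ties broken uniformly.

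A DM knows the date and the training method, but does not see $H_t$. Section 5 allows for a public track record. The AI's *comprehension skill* is
$$p_t:=\Pr(C_t^{\mathsf{AI}}=C).$$
By symmetry, a mistaken view is uniform on the non-critical dimensions. Each DM thus faces a static problem with AI skill $p_t$. Since $p_t$ depends only on earlier behavior, play is determined recursively. Learning is *complete* if $p_t\to1$.

### 2.4. Preliminaries

Define
$$e:=\frac{\gamma(1-\pi)}{1-\gamma},\qquad k:=(1-a)e,\qquad h:=\frac{\pi\gamma(1-a)}{1-\gamma a}.$$
A feature that the DM sees as negative is positive with odds $e$. If the AI also sees it as negative, the odds are $k$. The DM sees a positive feature in a dimension that the AI did not flag with probability $h<\pi$. We maintain the following assumption.

**Assumption 1.** $\frac{1+e}{2}<\underline q\le\bar q<1$.

For $n=2$, the first inequality is Assumption 4 of LLLZ applied to the DM. The last inequality bounds the strength of the DMs' private beliefs.

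Finally, define $s=s(q)$ and $T=T(q)$ by
$$\frac{s}{1-s}=\frac{n-2+q}{(n-1)(1-q)},\qquad T:=(n-1)s(1+e)-(1-s)(1-e).$$
We have $s\ge q$. When $n=2$, $s=q$ and $T=2q-1+e$.

## 3. AI Learning

A decision can teach the AI only if it depends on the DM's comprehension signal. We first determine when it does, for a DM of skill $q$ and an AI of skill $p\in[\frac1n,1]$. For $n=2$, the two thresholds below restate those that LLLZ derive for negative recommendations. All proofs are in the Appendix.

### 3.1. Interpretable AI

Let $Y(i):=\max\{X^{\mathsf{DM}}(i),X^{\mathsf{AI}}(i)\}$ denote the pooled observation, and let
$$\bar p_I(q):=\frac{s(1+k)}{1+(2s-1)k}.$$

**Lemma 1 (Deference to an Interpretable AI).**

(i) *If $p>\bar p_I(q)$, then $F=Y(C^{\mathsf{AI}})$.*

(ii) *If $p\le\bar p_I(q)$ and $Y$ is negative only in dimension $C^{\mathsf{AI}}$, then $F=Y(C^{\mathsf{DM}})$.*

Above the threshold, the DM still corrects the AI's oversights, but only in the dimension that the AI tells her to examine. These corrections look the same whether that dimension is right or wrong.

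### 3.2. Uninterpretable AI

The corresponding threshold is
$$\bar p_U(q):=s+\frac{1-a}{a}\,T.$$

**Lemma 2 (Deference to an Uninterpretable AI).**

(i) *If $p>\bar p_U(q)$, then $F=1$ if and only if $A=1$ or the DM sees positive features in all dimensions.*

(ii) *If $p\le\bar p_U(q)$, $A=0$, and $X^{\mathsf{DM}}$ has exactly one negative entry, then $F=X^{\mathsf{DM}}(C^{\mathsf{DM}})$.*

The factor $(1-a)/a$ is the odds that the AI overlooks a positive feature. When these odds are high enough, the threshold exceeds one, and no level of AI comprehension makes the DM's signal irrelevant.

Write $\bar p_R:=\bar p_R(\bar q)$ and $\eta':=\eta[1-(1-\gamma)^n]$.

**Proposition 1 (Uninterpretability Sustains Learning).** *Under Bayesian training and design $R$, $p_t$ is nondecreasing. Its limit $p_\infty$ satisfies the following.*

(i) **Ceiling:** *If $\bar p_R<1$, learning is incomplete. If also $p_0>\bar p_R$, then $p_\infty=p_0$. If instead $p_0\le\bar p_R$, then*
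$$\bar p_R\le p_\infty\le\bar p_R+\eta'(1-\bar p_R).$$

(ii) **Complete learning:** *If $\bar p_R\ge1$, then $p_\infty=1$. If $\bar p_R>1$, then $1-p_t$ vanishes exponentially fast.*

(iii) **Comparison:** *$\bar p_I<\min\{1,\bar p_U\}$. An interpretable AI never learns completely. An uninterpretable AI learns completely if and only if*
$$a\le a^*:=1-\frac{1-\bar q}{n-2+\bar q+(n-1)e}.$$

Part (i) identifies where learning stops, up to the information contained in one case. The bounds coincide as training becomes slow ($\eta\to0$). The ceiling depends on $G$ only through $\bar q$, because the most skilled DMs are the last to defer.

The gap between the two ceilings comes from attention differences. As $a\to1$, both converge to $s(\bar q)$, so concealing the AI's reasons no longer raises the ceiling. On the other hand, $a^*\to1$ as $n\to\infty$. For any fixed $a<1$, an uninterpretable AI therefore learns completely when there are enough dimensions, although the speed that our proof guarantees falls with $n$.

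### 3.3. Decision Accuracy

At a given level of AI comprehension, explanations help a rational DM. We now weigh this benefit against the loss of learning. Define the long-run error under slow training as
$$\mathcal E_R:=\lim_{\eta\to0}\lim_{t\to\infty}\Pr(F_t\ne Z_t).$$

**Proposition 2 (Long-Run Accuracy).** *Suppose that training is Bayesian and $p_0\le\bar q$. There exists $a_0\in[0,a^*)$ such that $\mathcal E_U<\mathcal E_I$ if $a>a_0$ and $\mathcal E_U>\mathcal E_I$ if $a<a_0$. If $n=2$ and all DMs have the same skill, then $a_0<\gamma$.*

The comparison holds for any number of dimensions and any skill distribution satisfying Assumption 1. Since $a_0<a^*$, the uninterpretable AI is better throughout the range in which it, too, fails to learn completely. Interpretability can win only when the AI notices so little that its recommendation is a poor vehicle for its comprehension.

**Proposition 3 (Optimal Inattention).** *Under the assumptions of Proposition 2, $\mathcal E_U$ is strictly decreasing in $a$ on $(0,a^*]$ and strictly increasing on $[a^*,1)$.*

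Up to $a^*$, attention improves recommendations without limiting what the AI eventually learns. Beyond $a^*$, it also makes DMs defer at a lower level of AI comprehension, and this second effect always dominates. In the example of Table 1, $a^*=10/13$. The long-run error is 4.8% at $a^*$ and rises to 7.5% as the AI's attention becomes perfect.

## 4. Naive Training

A Bayesian AI discounts decisions that it induced. We now consider an AI that fits past decisions as if they were true labels.

### 4.1. Setup

Let $n=2$, and let all DMs have skill $q$. The *loss* of dimension $i$ is a pre-training loss plus the number of stored records with $X^{\mathsf{AI}}(i)\ne F$. A naive AI adopts the dimension with the smaller loss. DMs understand this rule and respond optimally to the resulting $p_t$.

Let $S_t$ be the loss of the non-critical dimension minus that of the critical one. Then $C_t^{\mathsf{AI}}=C$ if and only if $S_t>0$. We assume $S_0=K\Lambda$. Here $\Lambda$ is atomless and independent of the other primitives, with $\Pr(\Lambda>0)=p_0\in(\frac12,1)$, and $K>0$ measures the weight of pre-training. Ties have probability zero.

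### 4.2. Analysis and Results

Define
$$\underline p_I:=\frac{q(1-k)}{1-(2q-1)k},\qquad \underline p_U:=q-e,\qquad \Delta:=(2q-1)(\pi-h)-(1-\pi)(1-h).$$

**Proposition 4 (Naive Training Reverses the Ranking).** *In the setting of Section 4.1, fix $\varepsilon>0$. For every sufficiently large $K$, the following holds at all sufficiently late dates.*

(i) *Under an interpretable AI, $p_t$ is within $\varepsilon$ of $\max\{p_0,\underline p_I\}$.*

(ii) *Under an uninterpretable AI, $p_0-\varepsilon\le p_t\le\max\{p_0,\underline p_U\}+\varepsilon$. Moreover, $p_t$ is within $\varepsilon$ of $\max\{p_0,\underline p_U\}$ if $\Delta>0$, and within $\varepsilon$ of $p_0$ if $\Delta<0$.*

(iii) *Decisions are strictly more accurate under the interpretable AI.*

The four thresholds are ordered:
$$\underline p_U<\underline p_I<q<\bar p_I<\bar p_U.$$
They are the thresholds $p_U,p_I,\tilde p_I,\tilde p_U$ in Remark 4 of LLLZ, each solved for the AI's skill.

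This correspondence explains the reversal. A naive AI stalls when its *positive* recommendations always persuade. From then on, every flag in its preferred dimension receives a positive label, and a mistaken view confirms itself. A Bayesian AI is not misled by these labels. It stalls only when its *negative* recommendations also overcome the DM's comprehension. Uninterpretability lowers the first threshold and raises the second.

## 5. Extensions

**Public track records.** DMs may know more about the AI than its age. A *track record* is a sequence of statistics $G_t$ of $H_t$ that are unchanged by relabeling the dimensions, where $G_{t+1}$ determines $G_t$. It may include all past recommendations and decisions in the training set, as well as the AI's confidence $\max_i\mu_u(i)$ for $u\le t$. Suppose that the DM observes $G_t$, and redefine $p_t:=\Pr(C_t^{\mathsf{AI}}=C\mid G_t)$.

**Proposition 5 (Robustness to Track Records).** *Under Bayesian training with any track record, $p_t$ converges almost surely to a limit $p_\infty\ge\min\{1,\bar p_R\}$. If $\bar p_R<1$, then $p_\infty<1$ almost surely.*

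The condition for complete learning is thus unchanged. An uninterpretable AI can disclose how confident it is without disclosing which dimension it favors. We do not claim that the accuracy comparison extends to every track record.

**Other sources of information.** Our ceilings apply when assisted decisions are the only evidence about $C$. Verified outcomes, unassisted decisions, or a known difference in base rates would provide other evidence. A firm could also prolong learning by deliberately deploying an inferior model. The results show what each design achieves without these instruments.

## 6. Conclusion

When an AI learns from the experts it advises, the way it presents advice also determines its training data. Explanations improve the current decision, but they let experts substitute the AI's comprehension for their own. A bare recommendation leaves open the possibility of an oversight, which keeps their judgment in the data. Whether a firm benefits from this depends on whether its training method accounts for the AI's influence. Interpretability and retraining should therefore be chosen together.

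## Appendix. Proofs

Both thresholds $\bar p_R(q)$ are continuous and increasing in $q$. Since $s>\frac12$,
$$T=ns-1+e[(n-2)s+1]>e,\qquad \bar p_I(q)-s=\frac{2ks(1-s)}{1+(2s-1)k}.$$
It follows that
$$s<\bar p_I(q)<s+\tfrac k2<s+k<\bar p_U(q).\tag{1}$$
Also, $\bar p_I(q)<1$, because its odds equal $\rho s/(1-s)$, where $\rho:=(1+k)/(1-k)$.

### Proof of Lemma 1

Attention signals are independent of $C$ and the comprehension signals. Let $w$ be the DM's posterior probability that $Y(C)=1$. Her expectation of $2Z-1$ is $w-(1-w)/\rho$. Hence $F=1$ if and only if $w/(1-w)\ge1/\rho$.

Let $O$ be her posterior odds that $C=C^{\mathsf{AI}}$. By Bayes' rule,
$$O=\frac{p(1-s)}{(1-p)s}\ \text{ if }C^{\mathsf{DM}}\ne C^{\mathsf{AI}},\qquad O=\frac{(n-1)pq}{(1-p)(1-q)}\ \text{ if }C^{\mathsf{DM}}=C^{\mathsf{AI}}.\tag{2}$$
In the first case, $O>\rho$ if and only if $p>\bar p_I(q)$. In the second, $O\ge q/(1-q)>\rho$ by $p\ge\frac1n$ and Assumption 1.

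For (i), $O>\rho$ in both cases. If $Y(C^{\mathsf{AI}})=1$, then $w/(1-w)\ge O>1/\rho$. Otherwise, $w/(1-w)\le1/O<1/\rho$.

For (ii), $w/(1-w)=1/O$. Thus $F=1$ exactly when $C^{\mathsf{DM}}\ne C^{\mathsf{AI}}$. ∎

### Proof of Lemma 2

Let $d:=e/(1+e)$ be the probability that a feature the DM sees as negative is positive, and let $\beta:=a(1-d)$. Let $m$ be the number of negative entries of $X^{\mathsf{DM}}$. If $m=0$, then $Z=F=1$, so suppose $m\ge1$.

Let $w$ be the probability that $X^{\mathsf{DM}}(C)=1$, given the DM's own signals. Then
$$w=1-\frac{(1-q)m}{n-1}\ge q\ \text{ if }X^{\mathsf{DM}}(C^{\mathsf{DM}})=1,\qquad w=\frac{(1-q)(n-m)}{n-1}\le1-q\ \text{ otherwise.}$$
After $A=0$, she chooses $F=1$ if and only if $V\ge0$, where $V$ is the expectation of $(2Z-1)\mathbb I(A=0)$ given her own signals. Conditioning on $X^{\mathsf{DM}}(C)$ and on whether $C^{\mathsf{AI}}=C$ gives $V=wM_m-(1-w)N_m$, where
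$$M_m=1-a+(1-p)\beta\frac{m}{n-1},\qquad N_m=(1-2d)(1-a)+p\beta+(1-p)(1-2d)\beta\frac{m-1}{n-1}.$$
Both terms are positive. We record three facts about her decision after $A=0$.

(a) It depends on her signals only through $m$ and $X^{\mathsf{DM}}(C^{\mathsf{DM}})$, and is nondecreasing in the latter. It is $0$ when $m=n$.

(b) If $X^{\mathsf{DM}}(C^{\mathsf{DM}})=0$, and either $m=1$ or $p=1$, then $F=0$. Indeed, Assumption 1 gives $1-q<q(1-2d)$, and $(1-p)/(n-1)\le p$. Hence $(1-q)M_m<qN_m$ in these cases.

(c) If $X^{\mathsf{DM}}(C^{\mathsf{DM}})=1$, then $F=1$ if and only if
$$[n-1-(1-q)m]\,\frac{M_m}{m}\ge(1-q)N_m.$$
The left side decreases in $m\in\{1,\dots,n-1\}$, and the right side is nondecreasing. At $m=1$, the inequality becomes
$$s[(n-1)(1-a)+(1-p)\beta]\ge(1-s)[(1-2d)(1-a)+p\beta],$$
which rearranges to $p\le\bar p_U(q)$.

Part (ii) follows from (b) and (c). If $p>\bar p_U(q)$, then (a) and (c) give $F=0$ whenever $A=0$ and $m\ge1$.

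It remains to consider $A=1$ in part (i). By (1) and Lemma 1(i), the DM's posterior would be at least $\frac12$ at every realization of the AI's signals consistent with $A=1$. Her actual posterior is an average of these, so $F=1$. ∎

### Proof of Proposition 1

Fix the AI's skill $p$ and its view $j$. Let $P_i$ be the law of the record $(X^{\mathsf{AI}},F)$ when $C=i$.

**Lemma 3.** *If $p>\bar p_R$, then $P_i$ does not depend on $i$. For each $p'<\bar p_R$, there exists $\delta>0$ such that, whenever $p\le p'$ and $i\ne j$, the total variation distance between $P_i$ and $P_j$ is at least $\delta$.*

*Proof.* If $p>\bar p_R$, Lemmas 1 and 2 make $F$ a function of $j$ and the attention signals. Their law does not depend on $C$.

For the second claim, let $x$ be the vector that is negative only in dimension $j$. The event $X^{\mathsf{AI}}=x$ has positive probability, is independent of $C$, and implies $A=0$. Let $f_q(c)$ be the probability of $F=1$ given this event, skill $q$, and $C^{\mathsf{DM}}=c$. It does not depend on $C$. Therefore
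$$P_i(F=1\mid x)-P_j(F=1\mid x)=\int\Big(q-\frac{1-q}{n-1}\Big)[f_q(i)-f_q(j)]\,dG(q).\tag{3}$$
The first factor in the integrand is at least $2\underline q-1>0$.

Under design $I$, Lemma 1 gives
$$f_q(i)-f_q(j)=(1-h)\,\mathbb I(p\le\bar p_I(q)).$$

Under design $U$, the entries of $X^{\mathsf{DM}}$ are independent given $x$. Entry $j$ is positive with probability $h$, and each other entry with probability $\pi$. By fact (a), the signals $C^{\mathsf{DM}}=i$ and $C^{\mathsf{DM}}=j$ give the same decision when entries $i$ and $j$ agree. Holding the other entries fixed, the patterns $(1,0)$ and $(0,1)$ in dimensions $(i,j)$ give opposite differences in decisions, and the first difference is nonnegative. Their probabilities differ by $\pi(1-h)-h(1-\pi)=\pi-h$. Keeping only the term in which all other entries are positive, Lemma 2(ii) gives
$$f_q(i)-f_q(j)\ge(\pi-h)\pi^{n-2}\,\mathbb I(p\le\bar p_U(q)).$$

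The set $\{q:\bar p_R(q)\ge p'\}$ has positive $G$-measure, by continuity and the definition of $\bar q$. Thus (3) is bounded away from zero uniformly in $p\le p'$. ∎

We now prove the proposition. Since $\mu_t$ is a martingale, $p_t=\mathbb E\max_i\mu_t(i)$ is nondecreasing.

*Lower bound.* Define
$$\Phi_t:=\sum_{i<l}\sqrt{\mu_t(i)\mu_t(l)}.$$
Let $j=C_t^{\mathsf{AI}}$, and let $\Phi_t'$ be the sum over the pairs that contain $j$. Because $j$ is a mode,
$$1-\mu_t(j)\le\Phi_t'\le\Phi_t\le(n-1)\Phi_t'.$$
By Bayes' rule, one period multiplies the term for $(i,l)$, in conditional expectation, by
$$1-\eta+\eta\sum_\omega\sqrt{P_i(\omega)P_l(\omega)}.$$
The sum is at most one. It is at most $1-\delta^2/2$ when the two laws are at total variation distance at least $\delta$. By Lemma 3, for each $p'<\bar p_R$ there is a constant $c=\eta\delta^2/[2(n-1)]>0$ such that
$$\mathbb E[\Phi_{t+1}\mid H_t]\le[1-c\,\mathbb I(p_t\le p')]\,\Phi_t.\tag{4}$$

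If $p_\infty<\min\{1,\bar p_R\}$, take $p'=p_\infty$. Then $1-p_t\le\mathbb E\Phi_t\le(1-c)^t\,\mathbb E\Phi_0\to0$, a contradiction. Hence $p_\infty\ge\min\{1,\bar p_R\}$. If $\bar p_R>1$, taking $p'=1$ gives the exponential rate.

*Upper bound.* If $p_t>\bar p_R$, Lemma 3 gives $p_{t+1}=p_t$.

In any period, consider the event that no record is stored or all features are negative. It has probability $1-\eta'$ and is independent of $(C,H_t)$. On this event the AI learns nothing, since $F=0$ when all features are negative. Even an AI that was told $C$ outside this event would be right with probability at most $p_t+\eta'(1-p_t)$. Thus
$$p_{t+1}\le p_t+\eta'(1-p_t).$$
Together with $\eta'<1$, these observations complete (i) and (ii).

*Comparison.* By (1), $\bar p_I<\min\{1,\bar p_U\}$. Finally, $\bar p_U\ge1$ if and only if $a\le T/(T+1-s)$ at $q=\bar q$. Substituting for $s$ and $T$ gives $a^*$. ∎

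### Proof of Proposition 2

Let $\ell_R(p)$ be the error probability in a period with AI skill $p$. It is the $G$-average of a minimum of finitely many polynomials, so it is continuous in $(p,a)$. Since $p_0\le\bar q<\bar p_R$, Proposition 1 gives $\mathcal E_R=\ell_R(\min\{1,\bar p_R\})$.

Evaluate $s$ and $T$ at $\bar q$, and write $\kappa:=(1-\pi)(1-a)$ and $\Gamma:=2\gamma(1-\gamma)$. Computing the errors of the rules in Lemmas 1(i) and 2(i), and using continuity at the thresholds, we obtain
$$\mathcal E_I=\gamma\kappa+\Gamma(1-\kappa)(1-\bar p_I),\tag{5}$$
$$\mathcal E_U=(1-a)[\gamma-(\gamma\pi)^n]+\Gamma[a(1-s)-(1-a)T]\qquad\text{for }a\ge a^*.\tag{6}$$
The last bracket equals $a(1-\bar p_U)$.

*Step 1: $a\ge a^*$.* By (1),
$$(1-\kappa)(1-\bar p_I)>[a+\pi(1-a)](1-s)-\tfrac12(1-a)e.$$
Hence
$$\frac{\mathcal E_I-\mathcal E_U}{\Gamma(1-a)}>T-\frac e2+\pi(1-s)-\frac{\pi[1-(\gamma\pi)^{n-1}]}{2(1-\gamma)}.$$
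If $n\ge3$, the last fraction is below $\pi$ and $T>s+e$. The right side then exceeds $(1-\pi)s+e/2>0$. If $n=2$, the last fraction equals $\pi(1+e)/2$. The right side then equals $T(1-\pi/2)-e/2$, which is positive because $T>e$.

*Step 2: $a\le a^*$.* Now $\mathcal E_U=\ell_U(1)$, and $A=1$ reveals $Z=1$. A decision rule is described by the event $B$, determined by the DM's own information, on which she overrides $A=0$. By fact (b), we may restrict to $B\subseteq\{X^{\mathsf{DM}}(C^{\mathsf{DM}})=1\}$. Thus
$$\mathcal E_U=\min_B\big\{\Pr(Z=0,B)+(1-a)[\gamma-\Pr(Z=1,B)]\big\}.\tag{7}$$
Every such $B$ satisfies $\Pr(Z=1,B)\le\gamma\pi$. It follows that $\mathcal E_U-\gamma\kappa$ is nonincreasing in $a$.

By (5), $\mathcal E_I-\gamma\kappa$ is strictly increasing in $a$, because $\kappa$ and $\bar p_I$ both decrease. Therefore $\mathcal E_I-\mathcal E_U$ is continuous and strictly increasing on $(0,a^*]$. By Step 1, it is positive on $[a^*,1)$. This proves the existence of $a_0$.

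*Step 3: $n=2$ with a common skill $q$.* If $\gamma\ge a^*$, then $a_0<\gamma$ is immediate. Otherwise, take $a=\gamma<a^*$. At $p=1$, Lemma 2 and fact (a) give $F=\max\{A,X^{\mathsf{DM}}(C^{\mathsf{DM}})\}$, so
$$\mathcal E_U=\gamma\kappa+\gamma(1-\gamma)(1-q)\pi(2-a).$$
Using (5) and $2(1-\kappa)=\pi(2-a)+a(2-\pi)$, we find that $\mathcal E_U<\mathcal E_I$ if and only if
$$a(2-\pi)(1-k)>2qk\pi(2-a).$$
At $a=\gamma$, we have $k=a(1-\pi)<(1-\pi)/2$. The right side is below $4a\pi(1-\pi)\le a$. The left side exceeds $a(2-\pi)(1+\pi)/2>a$. Hence $a_0<\gamma$. ∎

### Proof of Proposition 3

Every expression minimized in (7) has slope at most $-\gamma(1-\pi)$ in $a$. Thus $\mathcal E_U$ strictly decreases on $(0,a^*]$.

On $[a^*,1)$, (6) is affine in $a$ with slope
$$-\gamma+(\gamma\pi)^n+\Gamma(1-s+T).$$
For $n\ge3$, this is positive because $1-s+T>(n-1)s>1$ and $\Gamma>\gamma$. For $n=2$, it equals
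$$\gamma[(1-\gamma)(2\bar q-1)+\gamma(1-\pi)^2]>0.\qquad∎$$

### Proof of Proposition 4

*Step 1: Decisions.* Let $p\ge\frac12$. We have
$$0<q-\underline p_I=\frac{2kq(1-q)}{1-(2q-1)k}<kq<e,$$
so $\underline p_U<\underline p_I<q$.

Under design $I$, (2) shows that $A=1$ always yields $F=1$ if $p\ge\underline p_I$. It also shows that $F=Y(C^{\mathsf{DM}})$ if $p<\underline p_I$.

Under design $U$, suppose $A=1$. If the DM sees no positive feature, her posterior odds of $Z=1$ are $(p+e)/(1-p)>1$. If she sees exactly one, they are
$$\frac{wp+e}{(1-w)(1-p)},$$
where $w=q$ if that feature lies in $C^{\mathsf{DM}}$ and $w=1-q$ otherwise. These odds are at least one if and only if $p\ge1-w-e$. Thus $A=1$ always yields $F=1$ if $p\ge\underline p_U$. If $p<\underline p_U$, combining this calculation with Lemma 2 gives
$$F=X^{\mathsf{DM}}(C^{\mathsf{DM}})+A\cdot\mathbb I(X^{\mathsf{DM}}=(0,0)).$$

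*Step 2: Drifts.* Write $-C$ for the non-critical dimension. A stored record changes $S_t$ by
$$(2F-1)[X^{\mathsf{AI}}(C)-X^{\mathsf{AI}}(-C)].$$
With $\nu:=\eta\gamma a(1-\gamma a)$, the mean increment is
$$\nu\,[\Pr(F=1\mid\text{only }C\text{ flagged})-\Pr(F=1\mid\text{only }{-C}\text{ flagged})].$$
Denote it by $D_+(p)$ when the AI's view is right and by $D_-(p)$ when it is wrong.

If $p\ge\underline p_R$, a flag in $C^{\mathsf{AI}}$ always yields $F=1$. A flag only in the other dimension yields $F=0$ whenever $C^{\mathsf{DM}}=C^{\mathsf{AI}}$ and the DM sees nothing in that dimension. Hence
$$D_+(p)\ge\nu(1-h)(1-q),\qquad D_-(p)\le-\nu(1-h)(1-q).$$
If $p<\underline p_R$, Step 1 gives
$$D_\pm=\nu(2q-1)(1-h)\ \text{ under }I,\qquad D_\pm=\nu[(2q-1)(\pi-h)\pm(1-\pi)(1-h)]\ \text{ under }U.$$
In particular, the last value of $D_-$ is $\nu\Delta$. Choose $\delta\in(0,1)$ below the absolute value of every nonzero drift. Then $D_+\ge\delta$ throughout.

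For now, let DMs act as if the AI's skill were $\max\{p_t,\frac12\}$. Step 4 shows that $p_t>\frac12$ for large $K$, so this modification has no effect. Because $(p_t)$ is deterministic, we can write
$$S_{t+1}=S_t+\xi_t^{\operatorname{sign}S_t},$$
where the variables $\xi_t^\pm\in\{-1,0,1\}$ have the drifts above and are independent of each other and of $\Lambda$.

Let $\theta:=1-\delta$. Any $\xi\in\{-1,0,1\}$ with mean at least $\delta$ satisfies $\mathbb E\theta^\xi\le1$. The maximal inequality for nonnegative supermartingales therefore gives, for independent increments of this kind and any integer $L\ge1$,
$$\Pr(\text{some partial sum is at most }-L)\le\theta^L.\tag{8}$$

*Step 3: Little mass is near a tie.* We claim that, for each $L$,
$$\sup_t\Pr(|S_t|\le L)\to0\quad\text{as }K\to\infty.\tag{9}$$
Let $J$ count the dates $u$ such that $S_u>0$ and $S_v\le L$ for some $v>u$. Call a maximal interval of dates with $S>0$ an excursion. By (8), each excursion lasts forever with conditional probability at least $\delta$. The expected number of excursions is thus at most $1/\delta$.

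An excursion starting at date $\sigma$ contributes at most
$$\sup\{v\ge0:\xi^+_\sigma+\dots+\xi^+_{\sigma+v-1}\le L\}$$
dates to $J$. By Hoeffding's inequality, the conditional expectation of this quantity is bounded by a constant that depends only on $L$ and $\delta$. Hence $\mathbb EJ$ is bounded uniformly in $K$.

Let $W_t:=\sum_{u<t}\xi_u^-$, which is independent of $\Lambda$. If $|S_t|\le L$, then $J$ counts every earlier date with $S_u>0$, so $|S_t-K\Lambda-W_t|\le2J$. For any $J_0>0$,
$$\Pr(|S_t|\le L)\le\frac{\mathbb EJ}{J_0}+\sup_y\Pr(|K\Lambda-y|\le L+2J_0).$$
The last term vanishes as $K\to\infty$, because the distribution function of $\Lambda$ is uniformly continuous. Letting $J_0\to\infty$ proves (9).

*Step 4: Limits.* Fix a positive $\epsilon<\min\{\varepsilon/3,(p_0-\frac12)/2\}$. Choose an integer $L\ge1$ with $\theta^L<\epsilon$. Take $K$ large enough that the supremum in (9) is below $\epsilon$. For $u\le t$, (8) and (9) imply:

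(α) $p_t\ge p_u-2\epsilon$.

(β) $p_t\le p_u+2\epsilon$ if $D_-<0$ at all dates from $u$ to $t-1$.

(γ) $|p_{t+1}-p_t|\le\epsilon$.

Taking $u=0$ in (α) gives $p_t\ge p_0-2\epsilon>\frac12$.

If $p_t\ge\underline p_R$, let $u$ be the first date of the current spell with $p\ge\underline p_R$. By (γ), $p_u\le\max\{p_0,\underline p_R+\epsilon\}$. By (β),
$$p_t\le\max\{p_0,\underline p_R\}+3\epsilon.$$
This bound also holds when $p_t<\underline p_R$.

Suppose that $R=I$, or that $R=U$ and $\Delta>0$. If $p_t<\underline p_R$ at all dates, both drifts are always at least $\delta$. Then $S_t\to\infty$ almost surely and $p_t\to1$, a contradiction. Hence $p_u\ge\underline p_R$ for some $u$, and (α) gives $p_t\ge\max\{p_0,\underline p_R\}-2\epsilon$ for all $t\ge u$.

If $R=U$ and $\Delta<0$, then $D_-<0$ at all dates, and (β) gives $p_t\le p_0+2\epsilon$. This proves (i) and (ii).

*Step 5: Accuracy.* The function $\ell_I$ is nonincreasing on $[\frac12,1]$, because a less accurate view is a garbling of a more accurate one. Also, $\ell_I(p)\le\ell_U(p)$, because the interpretable AI reveals $A$.

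The latter inequality is strict. With positive probability, the two views differ and each party sees a positive feature only in the other's critical dimension. Then $A=0$, and $F=0$ under design $U$ by fact (b). Under design $I$, the DM knows that $Z=1$.

Thus $\ell_U(p)>\ell_I(\max\{p_0,\underline p_I\})$ on the compact interval $[p_0,\max\{p_0,\underline p_U\}]$. Part (iii) follows from (i), (ii), and continuity. ∎

### Proof of Proposition 5

The joint law of $(C,H_t)$ is invariant under relabeling. Conditional on $G_t$, the DM therefore faces the static problem with skill $p_t\ge\frac1n$. Since $H_t$ determines $p_t$, Lemma 3 and (4) continue to hold.

Let $m_t:=\max_i\mu_t(i)$, which converges almost surely to some $m_\infty$. We have $p_t=\mathbb E[m_t\mid G_t]$. The variables $m_t$ are bounded, and the $\sigma$-fields generated by $G_t$ increase to a limit $\mathcal G$. Dominated convergence for conditional expectations (Hunt's lemma) gives
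$$p_t\to p_\infty:=\mathbb E[m_\infty\mid\mathcal G]\quad\text{almost surely.}$$

Fix $p'<\min\{1,\bar p_R\}$. By (4),
$$\Phi_t\Big/\prod_{u<t}[1-c\,\mathbb I(p_u\le p')]$$
is a nonnegative supermartingale, and hence is almost surely bounded. On the event $\{p_\infty<p'\}$, the product vanishes, so $\Phi_t\to0$ and $m_\infty=1$. This event belongs to $\mathcal G$, so $p_\infty=1$ on it. It must therefore be null. This proves the lower bound.

Now suppose $\bar p_R<1$. On $\{p_\infty=1\}$, we have $m_\infty=1$ almost surely. We also have $p_t>\bar p_R$ eventually, so $\mu_t$ is eventually constant by Lemma 3. However, every $\mu_t$ has full support. Indeed, $p_0<1$, and $\bar q<1$ implies that the laws $P_i$ share a common support. Thus $m_\infty<1$ on this event, which must be null. ∎
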